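\documentclass[10pt,twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=18mm,columnsep=8mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\OPT}{OPT}

\title{A Short Proof of the Geometric Fallback Bound for Scheduling\\ with Interval Predictions and Costly Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a policy of Bridges for total completion time on one machine. All jobs are available at time zero, their unknown sizes lie in a known range $[s_0,s_1]$ with $0<s_0<s_1$, and an interruption costs $\lambda s_0$. Once a job overruns its reported upper bound, the $m$ remaining jobs are served in $K$ rounds, beginning with that job, up to thresholds that grow by the factor $c=(s_1/s_0)^{1/K}$. The main theorem about this fallback bounds its cost by the optimum for the remaining work times
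\[
1+c-\frac{2c}{m+1}+\lambda\max_{0\le q<K}qc^{-q}.
\]
We give a shorter proof with the same coefficient. It sorts the jobs by size and bounds each completion time directly, so it needs no decomposition into pairs. Apart from the choice of the very first job, it never uses the order of service within rounds. We also shorten the proofs of the accompanying list bound and full-policy bounds.
\end{abstract}

\section{Introduction and contributions}
In the version of $1||\sum C_j$ introduced by \citet{bridges2026}, the scheduler sees a possibly wrong interval for each processing time and pays for every interruption. It follows the reports until one is contradicted and then turns to a geometric fallback. The main theorem of that paper, its Theorem~5.1, bounds the cost of the fallback. The choice of depth and the guarantees for the whole policy rest on this bound.

The original proof expands both the fallback cost and the optimum over pairs of jobs. It orients each pair by the order of service and estimates the delay in each direction by a separate argument. We use one standard fact instead: when a job of residual size $r_j$ finishes, no job has had more than $cr_j$ units of fallback service. If $r_1\le\cdots\le r_m$, the time from the start of the fallback to that completion is therefore
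\[
C_j\le(r_1+\cdots+r_j)+c(m-j)r_j.
\]
The right side is the round-robin completion time with one extra factor $c$. Summing it, as one does for round robin, gives exactly the completion-time coefficient of the theorem.

\paragraph{Contributions.}
All statements concern one machine, a common release time, and sizes in a known positive range.
\begin{enumerate}[leftmargin=*]
\item We prove every assertion of the fallback theorem by this argument (Theorem~\ref{thm:main}). Its only prerequisite is Lemma~\ref{lem:opt}, which is proved in a few lines.
\item The proof allows a different order of service in every round, provided that the job that caused the switch is served first at the outset.
\item We derive the sharp list coefficient $R_{n,D}$ without a polytope argument, and the four cases of the full-policy theorem from a single estimate. The guarantee stated originally for one failed report holds whenever no job is shorter than its reported lower endpoint.
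\end{enumerate}
The service fact and the round-robin sum are both known, and Section~\ref{sec:related} gives their sources. What we add is the observation that together they prove the theorem with no loss in the coefficient.

\section{Model, interruption cost, and benchmarks}
The model is that of \citet{bridges2026}.

\begin{definition}[Jobs and reports]
A unit-speed machine must process $n$ jobs, each available from time zero. The size $p_j$ of job $j$ is hidden but lies in a known range $[s_0,s_1]$, where $0<s_0\le s_1<\infty$. Put $D=s_1/s_0$. The job carries a report $[\ell_j,u_j]$ with $0<\ell_j\le u_j\le\rho\ell_j$, for a common constant $\rho\ge1$. The report need not contain $p_j$.
\end{definition}

\begin{definition}[Cost]
Work may be suspended and resumed without loss. Leaving a job before it is finished counts as one interruption. A schedule with total completion time $F$ and $P$ interruptions costs
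\[
J=F+\kappa P,\qquad \kappa=\lambda s_0\ge0.
\]
For a size vector $x$, let $\OPT(x)$ be the least possible cost, and let $F_L(x)$ be the cost of running a list $L$ without interruption or idle time. SPT denotes a list in nondecreasing order of size.
\end{definition}

\begin{lemma}[The optimum]\label{lem:opt}
Let $0\le x_1\le\cdots\le x_m$, and put $W_j=x_1+\cdots+x_j$ and $W=W_m$. Then SPT is optimal, and
\[
W\le\OPT(x)=\sum_{j=1}^mW_j\le\frac{m+1}{2}\,W.
\]
\end{lemma}
\begin{proof}
No schedule finishes $j$ jobs before time $W_j$, and SPT meets all these times without an interruption. This gives the equality and the left inequality. The $j$ smallest sizes have mean at most $W/m$, so $W_j\le jW/m$. Summing gives the right inequality.
\end{proof}

The next statement is the range bound in Proposition~2.4 of \citet{bridges2026}. It is needed only for the full policy in Section~\ref{sec:full}.

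\begin{proposition}[List bound]\label{prop:list}
With $S_t=t(t+1)/2$, let
\[
R_{n,D}=\max_{0\le k\le n}\frac{S_{n-k}+D(S_n-S_{n-k})}{(S_n-S_k)+DS_k}.
\]
The maximum of $F_L(p)/\OPT(p)$ over all lists $L$ and all $p\in[s_0,s_1]^n$ is $R_{n,D}$.
\end{proposition}
\begin{proof}
A list cost weights the sizes by $n,n-1,\ldots,1$. Suppose that $k$ jobs have size $s_1$ and the rest have size $s_0$. Those $k$ jobs have total weight at most $S_n-S_{n-k}$, attained when they come first, and at least $S_k$, attained when they come last. The worst ratio on this instance is thus the $k$th fraction above. This also settles $D=1$.

For $D>1$ and general $p$, draw $t$ uniformly from $[s_0,s_1]$. Form $p^t$ by rounding the sizes above $t$ up to $s_1$ and the others down to $s_0$, so that $\mathbb E[p^t]=p$. An SPT list $L^*$ for $p$ is also one for $p^t$, whence $F_L(p^t)\le R_{n,D}F_{L^*}(p^t)$. Both sides are linear in $p^t$, and taking expectations finishes the proof.
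\end{proof}

\section{Trigger and geometric fallback}
\begin{definition}[Trigger]
The policy starts with the list $U$ that sorts the jobs by nondecreasing $u_j$. The trigger time $\tau$ is the first time at which a job $e$ has had $u_e$ units of service and is not finished; $\tau=\infty$ if this never happens. The residual vector $r$ records the remaining work of the $m$ jobs that are unfinished at time $\tau$.
\end{definition}

Every residual lies in $(0,s_1]$. Only the residual of $e$ can be less than $s_0$, because the other unfinished jobs have not been started.

\begin{definition}[Fallback of depth $K$]\label{def:fallback}
Fix an integer $K\ge1$, with $K=1$ if $D=1$, and let $c=D^{1/K}$. From time $\tau$ the machine runs rounds $h=0,\ldots,K-1$ without idling. In round $h$ every unfinished job gets one turn. The turn ends when the job finishes or its service since $\tau$ reaches $s_0c^{h+1}$. Round $0$ begins with $e$, and the order of turns is otherwise arbitrary.
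\end{definition}

The policy $G_K$ of \citet{bridges2026} is the case in which every round follows $U$. Since $e$ keeps the machine, nothing is interrupted at time $\tau$. Since $s_0c^K=s_1$, every job finishes. We write $F^{\rm res}$ for the sum of the $m$ completion times measured from $\tau$, and $P^{\rm res}$ for the number of interruptions.

\paragraph{Worked example.}
Take $[s_0,s_1]=[1,4]$ and $K=2$, so that the thresholds are $2$ and $4$. Let the residuals be $3,4,1$ in the order $U$. Under $G_2$, the jobs of residual size $1,3,4$ finish $5,6,8$ time units after the trigger, with two interruptions. The estimate in the introduction bounds these times by $5,10,8$.

\section{Fallback bound with interruption costs}
\begin{theorem}[{\citealp[Theorem~5.1]{bridges2026}}]\label{thm:main}
Let $D>1$, $K\ge1$, $\lambda\ge0$, and $c=D^{1/K}$. Put
\begin{gather*}
\alpha_m(c)=1+c-\frac{2c}{m+1},\\
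\beta_K(D)=\max_{q\in\{0,\ldots,K-1\}}qc^{-q},\\
\Psi_{m,D,\lambda}(K)=\alpha_m(c)+\lambda\beta_K(D).
\end{gather*}
On a residual vector $r$ with $m$ entries, every fallback of depth $K$ satisfies
\begin{align*}
F^{\rm res}&\le\alpha_m(c)\OPT(r),\\
P^{\rm res}&\le\frac{\beta_K(D)}{s_0}\sum_jr_j,\\
F^{\rm res}+\kappa P^{\rm res}&\le\Psi_{m,D,\lambda}(K)\OPT(r).
\end{align*}
If $D=K=1$, the fallback is SPT and costs exactly $\OPT(r)$ for every $\lambda$.
\end{theorem}
\begin{proof}
Measure time and service from $\tau$, and number the jobs so that $r_1\le\cdots\le r_m$. Write $W_j=r_1+\cdots+r_j$, $W=W_m$, and $\beta=\beta_K(D)$. Let job $j$ finish in round $h$, at time $C_j$, after being interrupted $P_j$ times. We claim that
\begin{equation}\label{eq:job}
C_j\le W_j+c(m-j)r_j,\qquad P_j\le\beta r_j/s_0.
\end{equation}

If $r_j<s_0$, then $j$ is the triggering job and finishes in the very first turn, so $C_j=r_j$ and $P_j=0$.

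Otherwise $r_j\ge s_0c^h$, since for $h\ge1$ the job outlasted round $h-1$. By time $C_j$, jobs $1,\ldots,j$ have together received at most their total size $W_j$, and each of the other $m-j$ jobs has received at most $s_0c^{h+1}\le cr_j$. The machine is never idle, so this bounds $C_j$. Job $j$ is interrupted at most once in each round before round $h$, so $P_j\le h\le\beta c^h\le\beta r_j/s_0$. This proves \eqref{eq:job}.

Now sum over $j$. Since $\sum_jW_j=\OPT(r)$ and $\sum_j(m-j)r_j=W_1+\cdots+W_{m-1}=\OPT(r)-W$,
\begin{align*}
F^{\rm res}&\le(1+c)\OPT(r)-cW,\\
P^{\rm res}&\le\beta W/s_0.
\end{align*}
The three bounds follow from $\frac{2}{m+1}\OPT(r)\le W\le\OPT(r)$, which is Lemma~\ref{lem:opt}.

If $D=1$, the single round completes first the triggering job, whose residual is below $s_0$, and then jobs of size $s_0$. That is SPT.
\end{proof}

\paragraph{Comparison with the original proof.}
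The original argument for $F^{\rm res}$ has five steps:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item expand $F^{\rm res}$ into mutual delays of pairs;
\item expand $\OPT(r)$ into pairwise minima;
\item show that a job $i$ delays a job $j$ later in $U$ by at most $c\min\{r_i,r_j\}$;
\item show, from the fixed order of turns, that $j$ delays $i$ by at most $\min\{r_i,r_j\}$;
\item compare the sum of pairwise minima with $W$.
\end{enumerate}
The proof above keeps the threshold comparison behind (c), and Lemma~\ref{lem:opt} contains an equivalent of (e). Steps (a), (b), and (d) are gone. Step (d) served to keep the factor $c$ off one of the two delays in each pair. Once the jobs are sorted by size, the same saving comes from the fact that a job cannot receive more than its size. The interruption count is the original one, now read from the same inequality $r_j\ge s_0c^h$.

Step (d) is not implicit in our argument, because it is false for some schedules that the argument covers. Reverse the second round of the worked example. The job of size $4$, which is later in $U$, then delays the job of size $3$ by $4>\min\{3,4\}$. The completion times become $5,8,7$ and still obey \eqref{eq:job}.

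\section{Choice of depth}
Because the coefficient is unchanged, so is the choice of depth in Theorem~6.1 of \citet{bridges2026}. For completeness we recall its main conclusions, with essentially the original argument.

\begin{proposition}[Minimizing depths]\label{prop:depth}
For $D>1$ and $\lambda>0$, the function $\Psi_{m,D,\lambda}$ has a finite minimizer. If $\lambda$ is raised or $m$ is lowered, no new minimizer exceeds any old one.
\end{proposition}
\begin{proof}
Each term $qD^{-q/K}$ with $q\ge1$ grows strictly with $K$, and hence so does $\beta_K$. Also $\beta_K\ge(K-1)/D$, so $\Psi(K)\to\infty$ and a minimizer $K$ exists. For $L>K$, the difference $\Psi(L)-\Psi(K)\ge0$ equals
\[
\lambda(\beta_L-\beta_K)-\frac{m-1}{m+1}\bigl(D^{1/K}-D^{1/L}\bigr).
\]
Raising $\lambda$ or lowering $m$ increases it strictly, after which $L$ cannot be a minimizer.
\end{proof}

\section{From the fallback to the full policy}\label{sec:full}
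\begin{theorem}[Cost of the full policy]\label{thm:full}
Run $U$ until the trigger, and then a fallback of any depth $K$. Let $\Psi=0$ if there is no trigger. Otherwise let $\Psi=\Psi_{m,D,\lambda}(K)$ if $D>1$, and $\Psi=1$ if $D=1$. Then
\[
J\le(R_{n,D}+\Psi)\OPT(p).
\]
If moreover $p_j\ge\ell_j$ for every $j$, then
\[
J\le\bigl(\min\{\rho,R_{n,D}\}+\Psi\bigr)\OPT(p).
\]
\end{theorem}
\begin{proof}
Here completion times are measured from zero. Let $B=\sum_j\min\{C_j,\tau\}$. Without a trigger, $J=B$. With one, $J-B=F^{\rm res}+\kappa P^{\rm res}$. Shortening or deleting jobs cannot raise the optimum, so Theorem~\ref{thm:main} gives $J-B\le\Psi\OPT(p)$.

Until time $\min\{C_j,\tau\}$ the machine serves only $j$ and its predecessors in $U$, and gives each such job $i$ at most $\min\{p_i,u_i\}$. Hence
\[
B\le\min\{F_U(p),F_U(u)\}.
\]
Proposition~\ref{prop:list} gives $F_U(p)\le R_{n,D}\OPT(p)$. If $p\ge\ell$, then $u\le\rho p$. As $U$ is SPT for $u$, we then also have $F_U(u)=\OPT(u)\le\rho\OPT(p)$.
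\end{proof}

With $K=1$ when $D=1$, and with a minimizing depth when $D>1$ and $\lambda>0$, this contains the four cases of Theorem~8.1 of \citet{bridges2026}. The first inequality covers arbitrary reports, with or without a trigger. The second covers correct reports, which never trigger. It also covers the case in which only the triggering report is wrong, since then $p_e>u_e\ge\ell_e$.

\section{Related work}\label{sec:related}
The closest work is \citet{bridges2026}, to which the model, the policy, and the coefficients $\Psi$ and $R_{n,D}$ are due. Its proof of Theorem~\ref{thm:main} is the only earlier one we know. The comparison of $p$ with $u$ in Section~\ref{sec:full} also appears there, in Appendix~A, for correct reports.

The optimality of SPT goes back to \citet{smith1956}, and the upper bound in Lemma~\ref{lem:opt} is standard; it is used, for example, by \citet{jager2025}. \citet{motwani1994} proved the ratio $2m/(m+1)$ for round robin, under which $C_j=W_j+(m-j)r_j$. Our summation is the familiar calculation from that formula.

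The bound on the service given before a completion comes from the analysis of multilevel feedback. \citet[Section~2]{blue2026} state it in the form $\min\{cp_j,p_i\}$, with $c=1+\delta$, and credit the style of analysis to Motwani et al. The guarantee they state, for underestimated sizes, is $2c$. This exceeds $\alpha_m(c)$, so it does not imply Theorem~\ref{thm:main}.

Geometric rounds are also studied by \citet{jager2025} for kill-and-restart strategies and by \citet{jager2026} for lossy preemption. Their quick bounds compare with round robin on an inflated instance, and their exact ratios use mutual delays and eigenvalue estimates. In our setting, inflating all sizes by $c$ leads to the coefficient $2cm/(m+1)$, which again exceeds $\alpha_m(c)$. Estimate~\eqref{eq:job} leaves the term $W_j$ uninflated.

Finally, the rounding in Proposition~\ref{prop:list} is the usual threshold, or layer-cake, decomposition. It writes down explicitly the convex combination of step vectors that the original proof obtains by finding the vertices of a polytope.

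\section{Limitations and conclusion}
The original proof is already elementary. The gain here is the removal of its two pair expansions and its order-dependent estimate, together with the freedom to reorder the rounds. We do not improve $\Psi$ or claim that it is tight, and the depths in Proposition~\ref{prop:depth} minimize this bound rather than the actual cost. Release dates, weights, and several machines are not treated.

Within the model, the fallback theorem comes down to one inequality. A job of residual size at least $s_0$ that finishes in round $h$ has residual size at least $s_0c^h$, and this limits both its waiting time and its interruptions.

\section*{Statements and Declarations}
\paragraph{Data availability.} This note uses no data.

\paragraph{Use of generative AI.} The proofs and text were produced by an AI system.

\begin{thebibliography}{9}\small
\bibitem[Blue et~al.(2026)]{blue2026}
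Blue, M., Im, S., \& Lindermayr, A. (2026). Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255.

\bibitem[Bridges(2026)]{bridges2026}
Bridges, L. (2026). Single-machine scheduling with interval predictions and costly preemption. arXiv:2609.15492.

\bibitem[J\"ager et~al.(2026)]{jager2026}
J\"ager, S., Klimm, M., Schicker, M., \& Warode, P. (2026). Non-clairvoyant scheduling with lossy preemption. arXiv:2612.06462.

\bibitem[J\"ager et~al.(2025)]{jager2025}
J\"ager, S., Sagnol, G., Schmidt genannt Waldschmidt, D., \& Warode, P. (2025). Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. \emph{Mathematical Programming}, 210, 457--509.

\bibitem[Motwani et~al.(1994)]{motwani1994}
Motwani, R., Phillips, S., \& Torng, E. (1994). Nonclairvoyant scheduling. \emph{Theoretical Computer Science}, 130(1), 17--47.

\bibitem[Smith(1956)]{smith1956}
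Smith, W. E. (1956). Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3, 59--66.
\end{thebibliography}

\end{document}
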